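# Optimal Gradient Complexity in Projection-Free Finite-Sum Non-convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an average of $n$ smooth nonconvex functions on a compact convex set, the best known first-order projection-free methods reach an $\epsilon$-stationary point with $\mathcal O(\sqrt n/\epsilon^2)$ component gradients and $\mathcal O(1/\epsilon^2)$ linear optimizations. When the average has a Lipschitz Hessian, we lower the first count to $\mathcal O(n+\min\{\sqrt n/\epsilon^2,\ n^{3/4}/\epsilon^{7/4}\})$ and keep the second. The method needs only gradients at feasible points, and the bound has no logarithmic or dimensional factor. We prove a matching lower bound for randomized zero-respecting methods and for deterministic methods. It holds even when the derivatives of every higher order are bounded. Thus the further speed-up to $\epsilon^{-5/3}$ known for unconstrained problems is unavailable under constraints.

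## 1 Introduction

This paper studies the finite-sum problem
$$\min_{x\in\mathcal C} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with smooth, possibly nonconvex components and a compact convex set $\mathcal C\subset\mathbb R^d$ of diameter $D>0$. Following Shen et al. (2019), we call $x\in\mathcal C$ $\epsilon$-stationary when
$$V(x):=\max_{u\in\mathcal C}\langle\nabla f(x),x-u\rangle\le\epsilon D.\tag{2}$$
We count evaluations of a component gradient (*Stochastic First-order Oracle*, SFO) and minimizations of a linear function over $\mathcal C$ (*Linear-optimization Oracle*, LO).

The main theorem of Shen et al. (2019) states that a normalized Frank-Wolfe update, supplied with any sufficiently accurate Gradient Estimator (GE), needs $\mathcal O(1/\epsilon^2)$ GE calls and LO calls. With the SPIDER estimator this gives $\mathcal O(\sqrt n/\epsilon^2)$ SFO calls. With access to Lipschitz component Hessians it gives $\mathcal O(\max\{n^{3/4}/\epsilon^{3/2},1/\epsilon^2\})$. Three questions remain:

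(1) Can second-order smoothness reduce the number of GE calls without raising the LO cost?

(2) Can it improve on $\sqrt n/\epsilon^2$ when only gradients are available?

(3) What is the best possible SFO cost, and does more smoothness change it?

We answer them as follows.

**[C1]** We give a meta-algorithm, the Optimistic Frank-Wolfe Update (OFWU), that makes $\mathcal O(1/\epsilon^{7/4})$ GE calls and $\mathcal O(1/\epsilon^2)$ LO calls. Its accuracy requirement on the GE is weaker than that of Shen et al. (Theorem 3.1).

**[C2]** We design an estimator whose reference point moves along a predicted trajectory. It yields our main result, the SFO bound $\mathcal O(n+\min\{\sqrt n/\epsilon^2,n^{3/4}/\epsilon^{7/4}\})$ with $\mathcal O(1/\epsilon^2)$ LO calls (Theorem 4.1).

**[C3]** We prove a matching SFO lower bound that holds at every order of smoothness (Theorem 5.1).

## 2 Related Work and Preliminaries

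### 2.1 Non-convex Projection-Free Methods

Lacoste-Julien (2016) and Reddi et al. (2016) obtained the SFO bounds $n/\epsilon^2$ and $n^{2/3}/\epsilon^2$. Shen et al. (2019) and Yurtsever et al. (2019) reached $\sqrt n/\epsilon^2$; see also Beznosikov et al. (2023). To our knowledge this remains the best published first-order bound for (1)–(2), even with a Lipschitz Hessian.

An $\Omega(\epsilon^{-2})$ barrier under higher-order smoothness was recently established for composite problems and general closed convex constraints (arXiv:2612.32206). Our upper bounds concern criterion (2), which is normalized by the diameter. It follows from the residual condition $\operatorname{dist}(-\nabla f(x),N_{\mathcal C}(x))\le\epsilon$, where $N_{\mathcal C}$ is the normal cone, but does not imply it.

### 2.2 Acceleration under Higher-Order Smoothness

Without constraints and for $n=1$, first-order methods need $\tilde{\mathcal O}(\epsilon^{-7/4})$ queries under a Lipschitz Hessian and $\tilde{\mathcal O}(\epsilon^{-5/3})$ under a Lipschitz third derivative (Carmon et al., 2017). D. Zhou (2026) showed that both exponents are tight. For unconstrained finite sums at high accuracy, Agarwal et al. (2017) and Q. Zhou (2026) established the rate $\tilde\Theta(n^{3/4}\epsilon^{-7/4})$ using Hessian-vector products. These are the closest results to ours. Their algorithms rely on linear systems and eigenvector steps, which do not respect a constraint.

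We use several existing ideas:

- Update directions are chosen by an online learner, as in Cutkosky et al. (2023), with an extrapolated hint, as in Patitucci et al. (2025). Buzaglo and Kornowski (2026) developed a constrained version of this conversion for nonsmooth problems.
- The learner is the anchored extragradient method of Alacaoglu and Malitsky (2022).
- Its proximal steps are computed by Frank-Wolfe, as in Lan and Zhou (2016).
- The lower bound uses a gated chain (Carmon et al., 2020), quadratic delay blocks (D. Zhou, 2026), and a random assignment of edges to components (Q. Zhou, 2026).

To these we add a feasible correction step that cancels the effect of nonconvexity, the moving reference point, and a gate whose higher derivatives do not grow as $\epsilon\to0$.

### Assumptions and Notations

Norms are Euclidean or operator norms, and $\mathbb E_i$ is the average over $i\in[n]$. The components are twice continuously differentiable near $\mathcal C$. For the starting point $x^0\in\mathcal C$ and all $x,y\in\mathcal C$, we assume
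$$f(x^0)-\min_{\mathcal C}f\le\Delta,\tag{3}$$
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2,\tag{4}$$
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|.\tag{5}$$
The mean-square form (4) is the one used in the variance calculations of Shen et al. Condition (5) involves only the average, so it is weaker than their second-order assumption. Define
$$r=\min\Big\{\sqrt{\epsilon/L_2},\ D/4,\ \Delta/\epsilon\Big\},\qquad \kappa=Lr/\epsilon .$$
For small $\epsilon$ the first term attains the minimum, and then
$$\frac{L\Delta}{\epsilon^2\sqrt\kappa}=\frac{L^{1/2}L_2^{1/4}\Delta}{\epsilon^{7/4}}.\tag{6}$$

## 3 Optimistic Frank-Wolfe Update

Suppose $\kappa\ge1$, and fix an integer epoch length $1\le p\le\sqrt\kappa$. Set
$$K=p\Big\lceil\frac{\sqrt\kappa}{p}\Big\rceil,\quad S=\Big\lceil\frac{\Delta}{\epsilon r}\Big\rceil,\quad \alpha=\frac rD,\quad\gamma=\frac\alpha K,\quad\eta=\frac{\gamma}{1+\gamma/2},\quad\beta=\frac{4K\epsilon}{D}.$$
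These choices give
$$\sqrt\kappa\le K\le2\sqrt\kappa,\qquad S\le\frac{2L\Delta}{\kappa\epsilon^2},\qquad K\eta\le\alpha\le\frac14,\qquad L\eta\le\frac\beta4.\tag{7}$$

For $c\in\mathcal C$, let $\operatorname{Prox}(g,c)$ run Frank-Wolfe with exact line search on $v\mapsto\langle g,v\rangle+\frac\beta2\|v-c\|^2$, starting at $c$. It returns the first iterate $v$ such that
$$\langle g+\beta(v-c),v-u\rangle\le\epsilon D\quad\text{for all }u\in\mathcal C.\tag{8}$$

**Algorithm 1 (OFWU).** For each phase $s=0,\dots,S-1$:

1. Set $x_0=z_0=w=x^s$.
2. For $t=1,\dots,K$:
   - If $p$ divides $t-1$, begin an epoch. Reset $\hat x_{t-1}=x_{t-1}$ and, if $t>1$, set $w=\frac1p\sum_{j=t-p}^{t-1}z_j$.
   - Set $\hat x_t=\hat x_{t-1}+\eta(w-\hat x_{t-1})$ and $q_t=(\hat x_{t-1}+\hat x_t)/2$.
   - Set $c_t=(1-\frac1p)z_{t-1}+\frac1pw$ and $y_t=x_{t-1}+\frac\eta2(c_t-x_{t-1})$.
   - Compute $h_t=\mathrm{GE}(y_t)$ and $v_t=\operatorname{Prox}(h_t,c_t)$.
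   - Set $x_t=x_{t-1}+\eta(v_t-x_{t-1})$ and $m_t=(x_{t-1}+x_t)/2$.
   - Compute $g_t=\mathrm{GE}(m_t)$ and $z_t=\operatorname{Prox}(g_t,c_t)$.
3. Let $\bar m^s=\frac1K\sum_tm_t$. Draw $\tau$ uniformly from $[K]$ and set $x^{s+1}=x_K+\sqrt{2\alpha}\,(m_\tau-\bar m^s)$.

**Output** $x_{\rm out}=\bar m^s$ for a uniformly random phase $s$.

The points $\hat x_t$ form the trajectory that would result if $v_t=w$ throughout the epoch. The estimator may become less accurate as the true trajectory departs from this prediction.

**Theorem 3.1 (Convergence in Expectation).** *Assume (3)–(5). Suppose that every GE call at a point $y\in\{y_t,m_t\}$, with answer $g$ and preceding history $\mathcal F$, satisfies*
$$\mathbb E\big\|\mathbb E[g\mid\mathcal F]-\nabla f(y)\big\|\le\epsilon,\qquad \mathbb E\|g-\nabla f(y)\|^2\le K\epsilon^2+\frac{L^2}{p^3}\mathbb E\|y-q_t\|^2.\tag{9}$$
*Then all points generated by Algorithm 1 lie in $\mathcal C$, and $\mathbb E V(x_{\rm out})\le12\epsilon D$. The algorithm makes at most $8L\Delta/(\epsilon^2\sqrt\kappa)$ GE calls and $272L\Delta/\epsilon^2$ LO calls.*

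Shen et al. require $\mathbb E\|g-\nabla f(y)\|^2\le\epsilon^2/4$, which implies (9) by Jensen's inequality. Under (5), Theorem 3.1 therefore divides their number of GE calls by $\sqrt\kappa$, up to a constant. Its proof rests on three lemmas.

**Lemma 3.2.** *Each call to* $\operatorname{Prox}$ *uses at most $17K$ LO calls.*

*Proof.* Put $\delta=\epsilon D$ and $B=\beta D^2=4K\delta$. Let $e_j$ be the suboptimality of the $j$th inner iterate and $G_j\ge e_j$ its Frank-Wolfe gap. For every $\lambda\in[0,1]$,
$$e_{j+1}\le e_j-\lambda G_j+\lambda^2B/2.$$
Induction with $\lambda=2/(j+2)$ gives $e_j\le2B/(j+2)$ for $j\ge1$, so $e_{8K}<\delta$. Taking $\lambda=\delta/B$ shows that each later step with $G_j>\delta$ lowers $e_j$ by at least $\delta/(8K)$. There are at most $8K$ such steps. □

Fix a phase, write $\bar m=\bar m^s$, and define its regret
$$\mathcal R=\max_{u\in\mathcal C}\sum_{t=1}^K\langle\nabla f(m_t),v_t-u\rangle .$$
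Regret controls an average along the trajectory. Passing from that average to $V(\bar m)$ creates a curvature term of unknown sign. Step 3 of the algorithm cancels this term.

**Lemma 3.3.** *If $x^s,v_1,\dots,v_K\in\mathcal C$, then $x^{s+1}\in\mathcal C$ and*
$$\mathbb E_\tau f(x^{s+1})\le f(x^s)+\alpha\big(\mathcal R/K-V(\bar m)+\epsilon D\big).$$

*Proof.* We have $x_t=x_0+\sum_{j\le t}\eta(1-\eta)^{t-j}(v_j-x_0)$. In $x_K$, the coefficient of $v_j-x_0$ lies in $[3\eta/4,\eta]$. In $m_\tau-\bar m$, it lies in $[-\eta,\eta]$. Since $\sqrt{2\alpha}<3/4$, the coefficients of $x^{s+1}$ are nonnegative and sum to at most $2K\eta\le1$. Hence $x^{s+1}\in\mathcal C$.

Each step has length at most $r/K$, so the convex hull of the trajectory has diameter at most $r$. The definition of $\eta$ gives $x_t-x_{t-1}=\gamma(v_t-m_t)$. Expand $f(x_t)$ and $f(x_{t-1})$ at $m_t$. The quadratic terms cancel, leaving
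$$f(x_t)-f(x_{t-1})\le\gamma\langle\nabla f(m_t),v_t-m_t\rangle+\frac{L_2r^3}{24K^3}.$$
Let $u$ attain $V(\bar m)$. Summing over $t$ and using $L_2r^3\le\epsilon r=\alpha\epsilon D$,
$$f(x_K)-f(x^s)\le\alpha\Big(\frac{\mathcal R}K-\frac1K\sum_t\langle\nabla f(m_t),m_t-u\rangle+\frac{\epsilon D}{24}\Big).\tag{10}$$

Put $e_t=m_t-\bar m$, $A=\nabla^2f(\bar m)$ and $\chi=\frac1K\sum_te_t^\top Ae_t$. Then $\sum_te_t=0$ and $\|\nabla f(m_t)-\nabla f(\bar m)-Ae_t\|\le L_2r^2/2\le\epsilon/2$. Therefore
$$\frac1K\sum_t\langle\nabla f(m_t),m_t-u\rangle\ge V(\bar m)+\chi-\frac{\epsilon D}2.\tag{11}$$

Finally, expand $f(x^{s+1})$ at $x_K$. The linear term has mean zero, and $\|\nabla^2f(x_K)-A\|\le L_2r$. Using $r\le D/4$,
$$\mathbb E_\tau f(x^{s+1})-f(x_K)\le\alpha\chi+\alpha L_2r^3+\frac{(2\alpha)^{3/2}}6L_2r^3\le\alpha\Big(\chi+\frac5{16}\epsilon D\Big).\tag{12}$$
When (10)–(12) are combined, $\chi$ cancels, and $\frac1{24}+\frac12+\frac5{16}<1$. □

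**Lemma 3.4.** *Under (9), $\mathbb E\mathcal R\le10K\epsilon D$.*

*Proof.* Define
$$N_t=(1-\tfrac1p)\|v_t-z_{t-1}\|^2+\tfrac1p\|v_t-w\|^2,\qquad N=\sum_tN_t.$$

*Step 1: regret against the estimates.* Apply (8) to $z_t$ with comparator $u$, and to $v_t$ with comparator $z_t$. This gives
$$\langle g_t,v_t-u\rangle\le2\epsilon D+\beta\big[\langle c_t-z_t,z_t-u\rangle+\langle c_t-v_t,v_t-z_t\rangle\big]+\langle g_t-h_t,v_t-z_t\rangle .$$
The bracket is affine in $c_t$. With an arbitrary point $c$ in place of $c_t$, it equals
$$\tfrac12\big(\|c-u\|^2-\|z_t-u\|^2-\|c-v_t\|^2-\|v_t-z_t\|^2\big).$$
Average the cases $c=z_{t-1}$ and $c=w$ with weights $1-\frac1p$ and $\frac1p$, and apply Young's inequality to the last inner product:
$$\langle g_t,v_t-u\rangle\le2\epsilon D+\frac\beta2\Big[(1-\tfrac1p)\|z_{t-1}-u\|^2+\tfrac1p\|w-u\|^2-\|z_t-u\|^2\Big]-\frac\beta2N_t+\frac{\|g_t-h_t\|^2}{2\beta}.$$
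The next anchor $w$ is the average of the epoch's points $z_t$. By convexity, the sum of the brackets over an epoch is therefore at most the decrease of $(1-\frac1p)\|z-u\|^2+\|w-u\|^2$ across that epoch. This potential starts at most at $2D^2$. Hence, for all $u\in\mathcal C$ simultaneously,
$$\sum_t\langle g_t,v_t-u\rangle\le2K\epsilon D+\beta D^2-\frac\beta2N+\frac1{2\beta}\sum_t\|g_t-h_t\|^2.\tag{13}$$

*Step 2: estimation errors.* Within an epoch $I$, the difference $x_t-\hat x_t$ starts at zero and satisfies
$$x_t-\hat x_t=(1-\eta)(x_{t-1}-\hat x_{t-1})+\eta(v_t-w).$$
Thus, for $t\in I$,
$$\|m_t-q_t\|^2\le\eta^2\Big(\sum_{j\in I}\|v_j-w\|\Big)^2\le\eta^2p^2\sum_{j\in I}N_j.$$
Also $\|m_t-y_t\|^2=\eta^2\|v_t-c_t\|^2/4\le\eta^2N_t/4$. Summation and Minkowski's inequality give
$$\sum_t\|m_t-q_t\|^2\le\eta^2p^3N,\qquad\sum_t\|y_t-q_t\|^2\le\tfrac94\eta^2p^3N.$$
Write $Z=L^2\eta^2\,\mathbb EN$. By (9),
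$$\sum_t\mathbb E\|g_t-\nabla f(m_t)\|^2\le K^2\epsilon^2+Z,\qquad\sum_t\mathbb E\|h_t-\nabla f(y_t)\|^2\le K^2\epsilon^2+\tfrac94Z.$$
By (4), $\sum_t\mathbb E\|\nabla f(m_t)-\nabla f(y_t)\|^2\le Z/4$. Together these give
$$\sum_t\mathbb E\|g_t-h_t\|^2\le6K^2\epsilon^2+\tfrac{21}2Z.\tag{14}$$

*Step 3: true gradients.* Write $g_t-\nabla f(m_t)=b_t+\xi_t$, where $b_t$ is the conditional bias and $\xi_t$ is a martingale difference. The biases add at most $K\epsilon D$ to the expected regret. The term $\sum_t\langle\xi_t,v_t-x^s\rangle$ has mean zero, because $v_t$ is chosen before $g_t$. The remaining term satisfies
$$\mathbb E\max_{u\in\mathcal C}\Big\langle\sum_t\xi_t,u-x^s\Big\rangle\le\frac{\beta D^2}2+\frac{\sum_t\mathbb E\|\xi_t\|^2}{2\beta}\le\frac{\beta D^2}2+\frac{K^2\epsilon^2+Z}{2\beta}.$$
Combining this with (13) and (14),
$$\mathbb E\mathcal R\le3K\epsilon D+\frac32\beta D^2+\frac{7K^2\epsilon^2}{2\beta}+\frac{\frac{23}2L^2\eta^2-\beta^2}{2\beta}\,\mathbb EN .$$
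The last term is nonpositive by (7). The others sum to $(3+6+\frac78)K\epsilon D$. □

*Proof of Theorem 3.1.* All points in step 2 are convex combinations of feasible points, so Lemma 3.3 gives feasibility by induction. Lemmas 3.3 and 3.4 give
$$\alpha\,\mathbb EV(\bar m^s)\le\mathbb Ef(x^s)-\mathbb Ef(x^{s+1})+11\alpha\epsilon D.$$
Averaging over $s$ yields $\mathbb EV(x_{\rm out})\le\Delta/(\alpha S)+11\epsilon D\le12\epsilon D$. There are $2KS$ GE calls and, by Lemma 3.2, at most $34K^2S$ LO calls. The stated counts follow from (7). □

## 4 New Gradient Estimators

**Table 1.** Overall SFO costs, omitting the additive $n$. Every algorithm listed makes $\mathcal O(\epsilon^{-2})$ LO calls. The first two rows do not need (5).

| Estimator | SFO | Component Hessians | From |
|---|---|---|---|
| SVRG | $n^{2/3}\epsilon^{-2}$ | no | Reddi et al. (2016) |
| SPIDER | $n^{1/2}\epsilon^{-2}$ | no | Shen et al. (2019) |
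| **ESVRG or SPIDER** | $\min\{n^{1/2}\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}$ | no | Theorem 4.1 |
| CASPIDERG | $n^{3/4}\epsilon^{-3/2}+\epsilon^{-2}$ | yes | Shen et al. (2019) |
| CASPIDERG once per phase | $(n^{3/4}+n^{1/2}\log 2d)\epsilon^{-3/2}$ | yes | Corollary 4.2 |

### Extrapolated SVRG (ESVRG)

The variance of SVRG grows with the distance travelled from its snapshot. Condition (9) only allows variance that grows with the distance from $q_t$. We therefore use $q_t$ as the reference point and obtain its gradient by interpolation.

When an epoch begins at $a=x_{t_0}$, the end of its predicted trajectory, $a'=w+(1-\eta)^p(a-w)$, is already known. Every $q_t$ in the epoch equals $(1-\lambda_t)a+\lambda_ta'$ for some $\lambda_t\in[0,1]$.

**GE 1 (ESVRG).** At the start of each epoch, compute $\nabla f(a)$ and $\nabla f(a')$. For a query $y$ at step $t$, draw a fresh multiset $\mathcal S$ of $p^3$ independent uniform indices and return
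$$g=\frac1{p^3}\sum_{i\in\mathcal S}\big[\nabla f_i(y)-\nabla f_i(q_t)\big]+(1-\lambda_t)\nabla f(a)+\lambda_t\nabla f(a').$$

**Theorem 4.1 (Main Result).** *Assume (3)–(5). A point with $\mathbb EV(x)\le\epsilon D$ can be found with $\mathcal O(1+L\Delta/\epsilon^2)$ LO calls and*
$$\mathcal O\Big(n+\min\Big\{\sqrt n,\ \frac{n^{3/4}}{\sqrt\kappa}\Big\}\frac{L\Delta}{\epsilon^2}\Big)$$
*SFO calls, all at points of $\mathcal C$. When $r=\sqrt{\epsilon/L_2}$, the SFO bound is $\mathcal O(\mathsf N)$, where*
$$\mathsf N=n+\min\Big\{\frac{\sqrt n\,L\Delta}{\epsilon^2},\ \frac{n^{3/4}L^{1/2}L_2^{1/4}\Delta}{\epsilon^{7/4}}\Big\}.\tag{15}$$

*Proof.* It suffices to obtain $\mathbb EV(x)=\mathcal O(\epsilon D)$ and then rescale $\epsilon$ by a constant.

If $n>\kappa^2$, the minimum equals $\sqrt n$. Under (3)–(4), Shen et al. (2019, Theorem 3.1 and Section 3.2) obtain this accuracy with $\mathcal O(n+\sqrt nL\Delta/\epsilon^2)$ SFO calls and $\mathcal O(1+L\Delta/\epsilon^2)$ LO calls.

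If $n\le\kappa^2$, run OFWU with ESVRG and $p=\lfloor n^{1/4}\rfloor\le\sqrt\kappa$. Expand $\nabla f(a)$ and $\nabla f(a')$ at $q_t$. The linear terms cancel in the interpolation, and $\|a-a'\|\le p\eta D\le r$. The conditional bias therefore has norm at most
$$\frac{L_2}2\lambda_t(1-\lambda_t)\|a-a'\|^2\le\frac\epsilon8.$$
By (4), the conditional variance is at most $L^2\|y-q_t\|^2/p^3$. Thus (9) holds and Theorem 3.1 applies.

An epoch costs $2n+4p^4\le6n$ SFO calls, and there are $KS/p$ epochs. Since $p\ge n^{1/4}/2$, the total is at most $48n^{3/4}L\Delta/(\epsilon^2\sqrt\kappa)$. Formula (15) follows from (6). □

For $L,L_2,\Delta,D$ of order one, the gain over $\sqrt n/\epsilon^2$ is a factor $(n\epsilon)^{-1/4}$ whenever $\epsilon<1/n$. For $\epsilon\ll n^{-3}$, ESVRG also improves on the bound for CASPIDERG, although it evaluates no Hessian.

### Curvature Aided Estimation Once per Phase

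When Hessians are available, the phase structure removes the $1/\epsilon^2$ term from the bound of Shen et al. This is a by-product. The estimator is theirs, and the rate $n^{3/4}\epsilon^{-3/2}$ is known without constraints (see Wu et al., 2026).

**Corollary 4.2.** *Assume (3), (4), $\kappa\ge1$, and $\mathbb E_i\|\nabla^2f_i(x)-\nabla^2f_i(y)\|^2\le L_2^2\|x-y\|^2$ on $\mathcal C$. The guarantees of Theorem 3.1 can be attained with $\mathcal O\big(n+(n^{3/4}+\sqrt n\log 2d)\Delta/(\epsilon r)\big)$ component gradients and Hessians.*

*Proof.* Take $p=1$ and $M=\lceil n^{1/4}\rceil$. Throughout phase $s$, answer a query $y$ by $G_s+U_s(y-x^s)$. When $M$ divides $s$, set $\tilde x=x^s$, $G_s=\nabla f(\tilde x)$ and $U_s=\nabla^2f(\tilde x)$. Otherwise put $\delta_s=x^s-x^{s-1}$ and use fresh batches of sizes $b$ and $b'$:
$$G_s=G_{s-1}+\nabla^2f(\tilde x)\delta_s+\frac1b\sum_i\big[\nabla f_i(x^s)-\nabla f_i(x^{s-1})-\nabla^2f_i(\tilde x)\delta_s\big],$$
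$$U_s=\nabla^2f(\tilde x)+\frac1{b'}\sum_i\big[\nabla^2f_i(x^s)-\nabla^2f_i(\tilde x)\big].$$
Since $\|\delta_s\|\le2r$, the first bracket has root mean square at most $L_2(2Mr)(2r)\le4M\epsilon$. The errors are martingale differences, so $b=256M^3$ gives $\mathbb E\|G_s-\nabla f(x^s)\|^2\le\epsilon^2/16$.

The average of $b'$ independent copies of a symmetric $d\times d$ matrix $X$ has mean squared error $\mathcal O(\log(2d)\,\mathbb E\|X\|^2/b')$ in operator norm. This follows from symmetrization and the matrix Khintchine inequality (Tropp, 2016). Hence some $b'=\mathcal O(M^2\log2d)$ gives $r^2\,\mathbb E\|U_s-\nabla^2f(x^s)\|^2\le\epsilon^2/16$.

Every query is within $r$ of $x^s$, so the Taylor remainder is at most $\epsilon/2$. The total root mean square error is at most $\epsilon$, which implies (9). The cost is $\mathcal O(n\lceil S/M\rceil+S(b+b'))$. □

## 5 Lower Bound of SFO Complexity at Every Order of Smoothness

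In this section a query may return both $f_i(x)$ and $\nabla f_i(x)$. An algorithm is *zero-respecting* if its query points and output use only coordinates that were nonzero in some earlier gradient. It may be randomized, and it may know $\mathcal C$ completely.

Our feasible set is a ball intersected with the nonnegative orthant. Its LO can return a multiple of the negative part of its input, so the algorithms of Theorem 4.1 are zero-respecting on it.

**Theorem 5.1.** *There are universal constants $c,C>0$, and constants $C_q$ depending only on $q$, with the following property. Let $n\ge1$ and $L,L_2,\Delta,\epsilon>0$ satisfy $\Delta\ge C\epsilon\max\{\sqrt{\epsilon/L_2},\sqrt n\,\epsilon/L\}$. There are a set $\mathcal C$ and a distribution over instances of (1) that satisfy (3)–(5) with $x^0=0$ and, everywhere,*
$$\|\nabla^3f_i\|\le L_2,\qquad\|\nabla^qf_i\|\le C_qL_2(L_2/L)^{q-3}\quad(q\ge4).\tag{16}$$
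*On this distribution, every zero-respecting algorithm making at most $c\,\mathsf N$ SFO calls fails to satisfy (2) with probability at least $1/3$.*

These instances have $r=\sqrt{\epsilon/L_2}$. By Markov's inequality, Theorem 4.1 at accuracy $\epsilon/4$ fails with probability at most $1/4$. The two theorems therefore match up to a universal constant.

The bounds (16) do not depend on $\epsilon$. Any finite list of prescribed higher-order Lipschitz constants can be met by reducing $L_2$ by a factor independent of $\epsilon$. The exponent $7/4$ is thus optimal at every order of smoothness, whereas it falls to $5/3$ without constraints.

The usual hard instances pass a signal through a gate that saturates at scale $\sqrt\epsilon$, and this forces a large fourth derivative. Our gate is essentially a cubic polynomial at that scale, and the sign constraint keeps it bounded below. An algorithm can close the gate by overshooting, but a weak linear coupling then carries the signal forward. The proof is in Appendix 6.1.

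**Remark 5.2 (Deterministic Methods).** The bound extends to every deterministic algorithm that sees $\mathcal C$ only through the LO and whose total number of oracle calls is bounded independently of the dimension. Use the functions $f_i(U^\top x)$ and the set $U\mathcal C$, for an isometry $U$ into a sufficiently large space. Choose each column of $U$ when its coordinate first appears in a gradient, orthogonal to all earlier columns, query points and LO inputs. Choose the remaining columns at the end, orthogonal to the output as well. LO answers involve only columns already chosen, so this simulation is a zero-respecting algorithm. This is the resisting-oracle argument of Carmon et al. (2020).

## Conclusion

Under second-order smoothness, the SFO cost (15) is attainable over any compact convex set with $\mathcal O(1+L\Delta/\epsilon^2)$ linear optimizations. For the algorithm classes of Section 5 it cannot be improved, even with more smoothness. As in Shen et al. (2019), the diameter in the lower bound is chosen as a function of the other parameters; ours grows as $\epsilon\to0$. We do not prove a lower bound for a prescribed diameter or for unrestricted randomized algorithms, and we do not claim that the LO count is optimal under (5).

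## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.
- A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- A. Beznosikov, D. Dobre, G. Gidel. Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. arXiv:2304.11737, 2023.
- G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
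- S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
- G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.
- F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167, 2025.
- S. Reddi, S. Sra, B. Póczos, A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*, 2016.
- Z. Shen, C. Fang, P. Zhao, J. Huang, H. Qian. Complexities in projection-free stochastic non-convex minimization. *AISTATS*, 2019.
- J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.
- W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.
- A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.
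- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
- *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness.* arXiv:2612.32206, 2026.

## 6 Appendix

### 6.1 Proof of Theorem 5.1

The notation here is independent of Section 3. Fix integers $k,T\ge1$ and a real $\Lambda\ge4$. Order the variables as $x=(a_1,z_1,\dots,a_T,z_T)$, with $a_j\in\mathbb R$ and $z_j\in\mathbb R^{3k}$. Define
$$s_j=\frac1{\sqrt k}\sum_{l\le k}z_{j,l},\qquad t_j=\frac1{\sqrt k}\sum_{l>2k}z_{j,l},\qquad t_0=1,$$
$$\theta(u)=\Lambda\tanh(u/\Lambda),\qquad P(u)=u(u-30),\qquad G(a,t)=\theta(a)P(\theta(t)).$$
The unscaled function is $F=E+H$, where $E=\sum_jE_j$ and
$$E_j=\frac{3k^2}2\sum_{l<3k}(z_{j,l+1}-z_{j,l})^2,\qquad H=\sum_{j=1}^T\Big[a_j^2-a_js_j+\frac{s_j^2}2-\frac{s_jt_{j-1}}{10}+G(a_j,t_{j-1})\Big].$$
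Note that $F(0)=0$.

**Lemma 6.1.** *There are constants $c_0\ge1$ and $c_q$, independent of $k,T,\Lambda$, such that:*

1. *(bounded value) If $x\ge0$, then $F(x)\ge-c_0T$ and $\langle\nabla F(x),x\rangle\ge-c_0T$.*
2. *(descent direction) If $x\ge0$ and $t_T=0$, then some $\phi\ge0$ with $\|\phi\|\le4$ satisfies $\langle\nabla F(x),\phi\rangle\le-1$.*
3. *(smoothness) For all $x$ and $q\ge2$, $\|\nabla^qH(x)\|\le c_q\Lambda^{3-q}$.*

*Proof.* Let $\omega_l=\min\{l,k,3k-l\}/\sqrt k\in[0,\sqrt k]$. Summation by parts gives
$$t_j-s_j=\sum_{l<3k}\omega_l(z_{j,l+1}-z_{j,l}).\tag{17}$$

*Part 1.* By (17) and Cauchy–Schwarz, $E_j\ge(t_j-s_j)^2/2$. Let $Q$ be the homogeneous quadratic obtained from $F$ by deleting the terms $G$ and $-s_1/10$. We use
$$a^2-as+\frac{s^2}2\ge\frac{a^2}4+\frac{s^2}6,\qquad s_jt_{j-1}\le\frac{s_j^2+t_{j-1}^2}2,\qquad t_j^2\le\frac65s_j^2+6(t_j-s_j)^2.$$
Since $\frac16-\frac1{20}-\frac3{50}>\frac1{20}$ and $\frac12>\frac3{10}$, these give $Q\ge\frac1{20}\sum_j(a_j^2+s_j^2)$.

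For $u\ge0$ we have $0\le u\theta'(u)\le\theta(u)\le u$, $P(u)\ge-225$ and $P'(u)\ge-30$. Moreover, $P'(u)<0$ only when $u<15$. Hence, for $a,t\ge0$,
$$G\ge-225a,\qquad a\,\partial_aG\ge-225a,\qquad t\,\partial_tG\ge-450a.$$
Since $\langle\nabla Q(x),x\rangle=2Q\ge Q$, both quantities in Part 1 are at least
$$\sum_j\Big[\frac{a_j^2+s_j^2}{20}-675a_j\Big]-\frac{s_1}{10}\ge-c_0T.$$

*Part 2.* Let $j$ be the first index with $t_j<1$, so that $t_{j-1}\ge1$.

Suppose first that $a_j\le2$ and $t_{j-1}\le20$. As $\theta'\ge\frac12$ on $[0,2]$, we have $\theta(t_{j-1})\in[\frac12,20]$, and $P\le-14$ on that interval. Thus
$$\partial_{a_j}F=2a_j-s_j+\theta'(a_j)P(\theta(t_{j-1}))\le4-7.$$
Take $\phi$ to be the coordinate vector of $a_j$.

Otherwise $a_j+t_{j-1}/10\ge2$. Let $\phi$ be supported on $z_j$, with $\phi_{l+1}-\phi_l=\omega_l/(3k^2)$ and with its first $k$ entries averaging $1/\sqrt k$. Its total variation is at most $1/\sqrt k$. So its entries lie in $[0,2/\sqrt k]$, and $\|\phi\|\le4$.

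By (17), $\langle\nabla E,\phi\rangle=t_j-s_j$. Along $\phi$, the form $s_j$ increases at unit rate and $t_j$ at a nonnegative rate. We have $\partial_{t_T}H=0$, and for $j<T$,
$$\partial_{t_j}H=-s_{j+1}/10+\theta(a_{j+1})P'(\theta(t_j))\theta'(t_j)\le0$$
because $x\ge0$ and $t_j<1$. Therefore
$$\langle\nabla F,\phi\rangle\le(t_j-s_j)+(s_j-a_j-t_{j-1}/10)\le-1.$$

*Part 3.* We have
$$G(a,t)=\Lambda^3\tanh(a/\Lambda)\tanh^2(t/\Lambda)-30\Lambda^2\tanh(a/\Lambda)\tanh(t/\Lambda),$$
so each summand of $H$ satisfies the bound. The summands depend on disjoint groups of orthonormal linear forms. For $q\ge2$, the norm of $\nabla^qH$ is therefore at most the largest norm among the summands. □

**Components.** Assign each squared difference in $E$ to an independent uniform *owner* in $[n]$. Let $E^{(i)}$ be the sum of the terms owned by $i$, and set $F_i=H+nE^{(i)}$. The average of the $F_i$ is $F$.

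Let $B$ be the difference matrix, so $\|B\|\le2$, and let $\Pi_i$ project onto the differences owned by $i$. Then $\nabla E^{(i)}(h)=3k^2B^\top\Pi_iBh$, and
$$\mathbb E_i\|n\nabla E^{(i)}(h)\|^2\le36nk^4\sum_i\|\Pi_iBh\|^2\le144nk^4\|h\|^2.$$
For every assignment, the $F_i$ thus satisfy (4) with constant $12\sqrt nk^2+c_2\Lambda$.

**Number of queries.** List the middle coordinates $z_{j,l}$, $k<l\le2k$, in order as $J_1<\dots<J_{kT}$. Let $o_m$ be the owner of the difference between $J_m$ and the coordinate just before it. Divide the queries into consecutive rounds, where round $m$ ends at its first query to component $o_m$. Append dummy queries at zero so that every round ends.

Suppose $x$ vanishes from $J_m$ onward, and $J_m$ lies in $z_j$. Then $t_j=0$ and all later blocks vanish. Since $\theta(0)=P(0)=0$, $\nabla H(x)$ vanishes from $J_m$ onward. The gradient $\nabla E^{(i)}(x)$ vanishes beyond $J_m$, and it vanishes at $J_m$ unless $i=o_m$. By induction, every query in round $m$ vanishes from $J_m$ onward. In particular, an output produced before the last round ends has $t_T=0$.

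Replies in earlier rounds do not depend on $o_m$, since both endpoints of its difference are zero in those queries. Within round $m$, a reply from $i\ne o_m$ reveals nothing about $o_m$ except that it differs from $i$. Each round therefore lasts more than $n/2$ queries with probability at least $1/2$.

The number of such long rounds is at most $kT$ and has mean at least $kT/2$. It thus exceeds $kT/4$ with probability at least $1/3$. On that event, an algorithm making at most $nkT/8$ queries outputs a point with $t_T=0$.

**Scaling.** For a large universal constant $C'$, set
$$\ell=C'\max\Big\{\sqrt{\frac\epsilon{L_2}},\frac{\sqrt n\,\epsilon}L\Big\},\quad k=\Big\lfloor\sqrt{\frac{L\ell}{288\sqrt n\,\epsilon}}\Big\rfloor,\quad\Lambda=\frac{L\ell}{24c_2\epsilon},\quad T=\Big\lfloor\frac\Delta{12c_0\epsilon\ell}\Big\rfloor.$$
Then $k\ge1$ and $\Lambda\ge4$. Taking $C=12c_0C'$ ensures $T\ge1$. With $R=8c_0T$, define
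$$f_i(x)=12\epsilon\ell\,F_i(x/\ell),\qquad\mathcal C=\{x\ge0:\|x\|\le\ell R\},\qquad D=\sqrt2\,\ell R.$$

Part 1 of Lemma 6.1 gives (3). Condition (4) holds because $12\epsilon(12\sqrt nk^2+c_2\Lambda)/\ell\le L$. For $q\ge3$, Part 3 gives
$$\|\nabla^qf_i\|\le12c_q\frac\epsilon{\ell^2}\Big(\frac{24c_2\epsilon}{L\ell^2}\Big)^{q-3}.$$
Since $\epsilon/\ell^2\le L_2/C'^2$, this proves (16) and (5) when $C'$ is large. Also $\ell\le\min\{D/4,\Delta/\epsilon\}$, so $r=\sqrt{\epsilon/L_2}$.

Let $x\in\mathcal C$ have $t_T=0$, and let $\phi$ be given by Part 2 at $x/\ell$. The point $u=\ell R\phi/4$ is feasible, so
$$V(x)\ge\langle\nabla f(x),x-u\rangle\ge12\epsilon\ell\,(R/4-c_0T)=\tfrac32\epsilon\ell R>\epsilon D.$$
Finally, $nkT\ge n$ and $nkT=\Omega\big(n^{3/4}L^{1/2}\Delta\,\epsilon^{-3/2}\ell^{-1/2}\big)$. Substituting the value of $\ell$ gives $nkT/8\ge c\,\mathsf N$. □
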